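# Minimax Optimal Operator Learning from Controlled Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned operators are often used to advance a system in time, as surrogates for evolution equations or as embeddings of transition laws. Their minimax theory assumes that the training inputs are independent draws from the test distribution. In a controlled system, inputs must instead be reached through the unknown dynamics, and the test distribution depends on a controller chosen after training. We study the statistical limit of learning an operator from trajectories, with mean squared error measured under the worst controller. For Gaussian dynamics we determine the minimax risk for every bounded symmetric convex class of coordinate functions, up to logarithms and a polynomial in the horizon. It equals the risk of a learner who chooses its inputs freely. No stability, controllability or coverage is assumed, and the state may be infinite dimensional. For conditional mean embeddings this equivalence fails polynomially, and we find the exact exponent on Sobolev and Hölder classes. One multilevel algorithm attains both rates.

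## 1 Introduction

Jin, Lu, Blanchet and Ying [1] studied how many pairs $v=\mathcal A_0u+\varepsilon$ are needed to learn a linear operator between Sobolev reproducing kernel Hilbert spaces. Their exponent is the smaller of an input exponent and an output exponent, and a multilevel ridge estimator attains it. Like most of the subsequent theory, the result requires independent inputs from the law that defines the error. This requirement fails when an evolution equation or a conditional mean embedding is learned for control. The next input is then produced by the operator itself, and a controller can steer the system to places that the training data never visited. We ask how many *trajectories* are needed to learn an operator that is accurate under *every* controller.

We first prove two lower bounds. One is a cost of estimation, which is present even when inputs can be chosen freely. The other is a cost of search: a rare transition can hide a part of the state space. We then give an algorithm that pays only the first cost under Gaussian dynamics, and pays both for a conditional mean embedding.

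For a Sobolev kernel with eigenvalues of order $i^{-1/p}$, the squared error has order $N^{-\min\{a,(\gamma'-\gamma)/(1-\gamma)\}}$ up to logarithms. Here $\gamma,\gamma'$ are the output indices of [1], and the input exponent $a$ is as follows.

| Data | Error measured under | $a$ |
|---|---|---|
| Independent inputs (formula of [1], well-specified case) | the training law | $1/(1+p)$ |
| Freely chosen inputs | the worst input | $1-p$ |
| Trajectories, Gaussian dynamics | the worst controller | $1-p$ |
| Trajectories, conditional mean embedding | the worst controller | $(1-p)/(1+p)$ |

The exponent $1-p$ in the second row is the classical one for uniform estimation. The last two rows are, to our knowledge, new.

### 1.1 Related Work

**Operator learning.** Sobolev-norm rates with independent inputs are known for scalar regression [2], vector-valued regression [3] and linear operators [1, 4]. Recent work treats holomorphic and Lipschitz operators [5, 6]. We borrow from [1] the output norms and the idea of regularizing each output frequency differently.

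**Identification of controlled systems.** The closest works are [7–10]. Mania, Jordan and Recht [7] and Wagenmaker, Shi and Jamieson [8] treat finitely many features and assume that all feature directions can be excited. Kakade et al. [9] and Sukhija et al. [10] allow kernels, with a finite-dimensional state. Their optimistic bounds multiply a confidence radius by an information gain. In their standard form they correspond to $N^{-(1-2p)}$ on the scale of squared error, which does not vanish for $p\ge1/2$.

**Exploration.** Reward-free exploration has been analyzed for tabular models [11] and, through coverability, for general model classes [12]. The latter bounds multiply a coverage coefficient by the complexity of the class. Regret for kernel transition models is the subject of [13, 14]. Regret concerns the value of one reward and does not control the mean squared error of the model.

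**Borrowed tools.** Our regression weights are Donoho's optimal-recovery weights [15], and our leverage is a form of the uncertainty measure in [16]. The first lower bound is a star-number argument in the spirit of [17]. We also use Kolmogorov's unbiased estimator of a Gaussian expectation [18] and the median selection rule of [19]. Averaging successive value estimates comes from regularized value iteration [20]. Using an $\ell_r$ norm as a multiplicative soft maximum is standard in online load balancing.

### 1.2 Contribution

- For Gaussian dynamics, one formula gives the minimax risk for every class covered by Assumption 1, linear or nonlinear (Theorems 1 and 3).
- For conditional mean embeddings, we identify a slower rate caused by search and prove it sharp on smooth classes (Theorem 2 and Corollary 4).
- For kernel operators with Gaussian dynamics, the error bars of our algorithm are near optimal on each individual system (Theorem 5).

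## 2 Problem Formulation

### 2.1 Preliminary

Let $\mathcal H_L$ be a Hilbert space with orthonormal basis $(g_j)_{j\ge1}$, and let $\mathcal C_Lg_j=j^{-1/q}g_j$ for some $q>0$. Fix $\gamma<\gamma'\le1$ and put
$$
\sigma_j=j^{(1-\gamma)/q},\qquad \theta=\frac{1-\gamma'}{1-\gamma}\in[0,1),\qquad
\|v\|_\gamma^2=\sum_j\sigma_j\langle v,g_j\rangle^2,\qquad
\|v\|_{\gamma'}^2=\sum_j\sigma_j^\theta\langle v,g_j\rangle^2 .
$$
These are the output norms of [1]. Regularity in the input is described by a class $\mathcal F$ of real functions on a space $\mathcal X$.

**Assumption 1 (Input class).** $\mathcal F$ is convex, $\mathcal F=-\mathcal F$, and $\sup_{f\in\mathcal F,\,x\in\mathcal X}f(x)=1$.

All spaces are standard Borel and all maps are measurable. We also assume that $\mathcal F$ has a countable subset that is dense for pointwise convergence, which makes the constructions below measurable.

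**Definition 1 (Leverage and effective dimension).** For $\lambda>0$ and a tuple $X=(x_1,\dots,x_n)$, let
$$
\ell_\lambda(x;X)=\sup_{f\in\mathcal F}\frac{f(x)^2}{\lambda+\sum_if(x_i)^2},\qquad
D_N(\lambda)=\sup_{n\le N,\;X\in\mathcal X^n}\ \sum_{i=1}^n\min\{1,\ell_\lambda(x_i;X_{-i})\}, \tag{1}
$$
where $X_{-i}$ omits the $i$th point.

Both quantities decrease in $\lambda$, and $\ell_\lambda\le1/\lambda$. Our two rates are
$$
\mathsf{est}_N=\sup_{\lambda\ge1}\frac{\lambda^\theta D_N(\lambda)}N,\qquad
\mathsf{search}_N=\inf_{1/N\le\lambda\le1}\Big\{\lambda+\frac{D_N(\lambda)}N\Big\}.
$$
Taking $n=1$ in (1) shows that $\mathsf{est}_N\ge D_N(1)/N\ge1/N$.

### 2.2 Problem Formulation

A system has a state space $\mathsf S$, a set of $A\ge2$ actions and a horizon $H$. A known map sends each state-action pair $z=(s,a)$ to an input $x(z)\in\mathcal X$. Each trajectory starts from an independent draw $s_1$ of a fixed law. At step $h\le H$ an action $a_h$ is chosen. With $z_h=(s_h,a_h)$ and $x_h=x(z_h)$, we then observe the next state $s_{h+1}$ and the output
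$$
v_h=F(x_h)+\varepsilon_h .
$$
Given the past, the law of $(v_h,s_{h+1})$ depends only on $z_h$. We write $PV(z)=\mathbb E[V(s_{h+1})\mid z_h=z]$.

A *controller* $\pi$ is any randomized, history-dependent rule for choosing actions. The learner runs $N\ge2$ trajectories with controllers of its choice and returns a map $\hat F$. Its loss is
$$
\mathcal L(\hat F)=\sup_\pi\ \mathbb E_\pi\sum_{h=1}^H\|\hat F(x_h)-F(x_h)\|_{\gamma'}^2 ,
$$
where $\mathbb E_\pi$ refers to a new trajectory of the true system. The supremum is taken after training.

**Assumption 2 (Source condition).** The values of $F$ have finite $\gamma$-norm, and $\langle F(\cdot),g\rangle_\gamma\in\mathcal F$ whenever $\|g\|_\gamma\le1$.

**Assumption 3 (Moment condition).** $\mathbb E[\varepsilon_h\mid z_h]=0$ and $\mathbb E[\|\varepsilon_h\|^2\mid z_h]\le1$.

Assumptions 1–3 hold throughout. We consider two kinds of dynamics, each with a known constant $B\ge1$.

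**Assumption G (Gaussian dynamics).** We have $s_{h+1}=\Psi(z_h,v_h)$ and, given $z_h$, $\varepsilon_h\sim N(0,\Sigma)$, where $\Psi$ and $\Sigma$ are known. Moreover, $F=\Sigma^{1/2}G$ for a map $G$ with $\langle G(\cdot),g\rangle\in B\mathcal F$ whenever $\|g\|\le1$.

**Assumption C (Embedded transition law).** For every $V:\mathsf S\to[0,1]$ there is $f\in B\mathcal F$ such that $PV(z)=f(x(z))$ for all $z$.

Let $\mathcal R^G_N$ and $\mathcal R^C_N$ be the minimax values of $\mathbb E\mathcal L(\hat F)$ under these assumptions, for the least favorable choice of the known objects. When $H=1$ and there is one state, the learner picks freely among $A$ inputs and is judged at the worst one. We call this the *simulator problem*.

### 2.3 Examples

**Example 1 (Kernel operators).** Let $\mathcal F$ be the unit ball of a reproducing kernel Hilbert space $\mathcal H_K$ with $\sup_xk(x,x)=1$. Put $u=k(x,\cdot)$ and $F(x)=\mathcal A_0u$. Assumption 2 reads $\|\mathcal C_L^{-(1-\gamma)/2}\mathcal A_0\|_{\rm op}\le1$, which is weaker than the corresponding Hilbert–Schmidt condition of [1]. Here
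$$
\ell_\lambda(x;X)=\Big\langle u,\Big(\sum_iu_i\otimes u_i+\lambda I\Big)^{-1}u\Big\rangle .
$$
By the Sherman–Morrison formula, the sum in (1) lies between $\operatorname{tr}\mathbf K(\mathbf K+\lambda I)^{-1}$ and twice that number, where $\mathbf K$ is the Gram matrix.

**Example 2 (Evolution equations).** Assumption G covers $s_{h+1}=\Phi(s_h,a_h)+F(x_h)+\varepsilon_h$ on a function space, with a known solver $\Phi$ and an unknown term $F$. Nothing is required of $\Phi$. The class $\mathcal F$ may be a kernel ball, a ball of Lipschitz functionals, or the symmetric convex hull of a family of neurons.

**Example 3 (Conditional mean embedding).** Let $v_h=l(s_{h+1},\cdot)$ for an output kernel $l$ bounded by one, so that $F$ embeds the transition law. For a kernel ball $\mathcal F$, Assumption C holds if the transition densities $x\mapsto p(s'\mid x)$, taken relative to a probability measure, lie in $B\mathcal F$. This is the model of [13].

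**Example 4 (Smooth classes).** A *smooth class* is a ball of $C^\nu([0,1]^d)$ or of the Sobolev space $H^{\nu+d/2}([0,1]^d)$, with $\nu>0$, scaled to satisfy Assumption 1. We put $p=d/(2\nu+d)$. The Sobolev kernel has eigenvalues of order $i^{-1/p}$.

## 3 Information Theoretic Lower Bound

The first bound holds for every class.

**Theorem 1.** If $A\ge N$, then for every $H\ge1$,
$$
\mathcal R^G_N\ge c\,\frac{\mathsf{est}_N}{\log N},
$$
where $c>0$ depends only on $q$ and $\gamma$. The same bound holds for $\mathcal R_N^C$ if $1\in B\mathcal F$.

The proof uses a system with one state, so this bound applies to the simulator problem. The second bound has no counterpart there.

**Theorem 2.** Let $\mathcal F$ be a smooth class. There are $B_0,c>0$, depending only on $\mathcal F$, such that for $B\ge B_0$, $H\ge2$ and $A\ge N$,
$$
\mathcal R^C_N\ge c\,N^{-\frac{1-p}{1+p}} .
$$

**Remark 1.** In the hard instance, one of about $\eta^{-d/\nu}$ actions leads with probability $\eta$ to a state where the operator is unknown. Finding that state takes about $\eta^{-1-d/\nu}$ trajectories, and missing it costs $\eta$. A noiseless variant shows that, without a condition such as G or C, the risk can stay bounded away from zero.

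## 4 On the Shape of Regularization

### 4.1 Intuitive Explanation

Suppose that an estimator comes with error bars. We would like to steer toward inputs where the bars are wide and collect data there. A region reached with probability $\eta$ can contribute $\eta$ to the loss, and the target loss can be much smaller than $N^{-1/2}$. Planning with the usual additive error is therefore too coarse. We need the value of exploring from each state up to a small *relative* error.

This leads to two families of ridge parameters. Parameters above one handle the high output frequencies, as in [1]. Under Assumption C, parameters below one handle states of small exploration value, where the regression targets have small variance. Under Assumption G the second family is unnecessary, because a small shift of a Gaussian changes the square root of any probability only slightly.

In this section a *sample* consists of $J$ batches, each containing $m$ independent transitions $(z_i,v_i,s_i')$ with $z_i$ drawn from an arbitrary law $\mu$. We assume that $4$ divides $J$ and that $0\le m<N$. The letter $C$ denotes universal constants.

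### 4.2 Regularization by Output Frequency

For a batch with inputs $X$, let $w^\lambda(x)\in\mathbb R^m$ minimize
$$
\|w\|^2+\lambda^{-1}\zeta(w)^2,\qquad \zeta(w)=\sup_{f\in\mathcal F}\Big\{f(x)-\sum_iw_if(x_i)\Big\}. \tag{2}
$$
The minimum is at most $\ell_\lambda(x;X)$ by Lemma 1 in Appendix C. For a kernel ball these are the ridge weights.

Let $\Pi_\lambda$ project onto the span of $\{g_j:\lambda\le\sigma_j<2\lambda\}$. Let $\Lambda=\{1,2,4,\dots,\lambda_*\}$, where $\lambda_*=2^{\lceil\log_2N\rceil}$. The multilevel estimate from one batch is
$$
\sum_{\lambda\in\Lambda}\Pi_\lambda\sum_iw_i^\lambda(x)v_i . \tag{3}
$$
Combining the batches gives an estimator with error bars.

**Proposition 1.** From a sample one can compute $\tilde F$ and $c:\mathcal X\to[0,1]$, with $\|\tilde F(x)\|_{\gamma'}\le1$ for all $x$, such that:

1. For each $x$, with probability at least $1-e^{-J/16}$,
$$\|\tilde F(x)-F(x)\|_{\gamma'}^2\le2304\,c(x). \tag{4}$$
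2. $\mathbb E\int c(x(z))\,\mu(dz)\le C\frac N{m+1}\,\mathsf{est}_N\log N$.

### 4.3 Regularization by Exploration Value

The next estimator uses a known upper bound $U$ on $PV$ to obtain a relative error.

**Proposition 2.** Suppose that G or C holds. Fix a function $V$ of the state and a function $U$ of the state-action pair, both with values in $[0,2H]$. From a sample one can compute nonnegative functions $P^+V$ and $\delta$ such that:

1. For each $z$, the following implication holds with probability at least $1-e^{-J/16}$. If $PV\le U$ at $z$ and at every sampled $z_i$, then
$$PV(z)\le P^+V(z)\le PV(z)+\frac{U(z)}{6H}+\delta(z). \tag{5}$$
2. $\mathbb E\int\delta\,d\mu\le CB^2H^2\frac N{m+1}\,\varrho_N$, where $\varrho_N=D_N(1)/N$ under G and $\varrho_N=\mathsf{search}_N\log N$ under C.

## 5 Multilevel Operator Learning from Trajectories

The algorithm maintains an upper bound $U_{t,h}(z)$ on the sum of the error bars that any controller can expect to meet from $z$ at step $h$. It samples where this bound is large and lowers it slowly. Set
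$$
r=2H\log A,\qquad \kappa=\frac1{4Hr},\qquad T=\Big\lceil\frac2\kappa\log(2HN)\Big\rceil,
$$
$$
J=16\big\lceil H\log A+\log(2TH^4N^2)\big\rceil,\qquad m=\Big\lfloor\frac N{THJ}\Big\rfloor .
$$
Write $W_{t,h}(s)=\big(\sum_aU_{t,h}(s,a)^r\big)^{1/r}$, and put $W_{t,H+1}=V_{t,H+1}=0$.

**Algorithm.** Initialize $b_{0,h}=1$ and $U_{1,h}=(H-h+1)e^{(H-h)/(2H)}$. In each round $t=1,\dots,T$:

1. Define the controller $\pi_t$ by $\pi_{t,h}(a\mid s)\propto U_{t,h}(s,a)^{r-1}$.
2. For $h=H,\dots,1$, run $Jm$ new trajectories of $\pi_t$ and keep their $h$th transitions as a sample. Obtain $(\tilde F_{t,h},c_{t,h})$ from Proposition 1. Obtain $(P^+V_{t,h+1},\delta_{t,h})$ from Proposition 2 with $U=U_{t,h}$. Then set
$$
\begin{aligned}
b_{t,h}(z)&=\min\{b_{t-1,h}(z),\,c_{t,h}(x(z))\}, &
Q_{t,h}&=\min\{U_{t,h},\,b_{t,h}+P^+V_{t,h+1}\},\\
U_{t+1,h}&=(1-\kappa)U_{t,h}+\kappa Q_{t,h}, &
V_{t,h}&=\kappa^{-1}\big(W_{t+1,h}-(1-\kappa)W_{t,h}\big).
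\end{aligned}
$$

At a query $x$, select the pair $(t,h)$ with the smallest $c_{t,h}(x)$. Return $\hat F(x)=\tilde F_{t,h}(x)$ and the error bar $\hat c(x)=\min\{4,2304\,c_{t,h}(x)\}$.

**Theorem 3.** The algorithm uses at most $N$ trajectories and satisfies
$$
\mathbb E\mathcal L(\hat F)\le CB^2H^7\log^4(AHN)\times
\begin{cases}\mathsf{est}_N&\text{under Assumption G},\\ \mathsf{est}_N+\mathsf{search}_N&\text{under Assumption C}.\end{cases}
$$
For $H=1$, taking $P^+V=0$ gives the first bound without either assumption.

Theorems 1 and 3 identify $\mathsf{est}_N$ as the minimax rate of both the simulator problem and the Gaussian trajectory problem. On smooth classes all the rates are explicit.

**Corollary 4.** Fix a smooth class, $H\ge2$ and $B\ge B_0$, and let $N\le A\le N^{O(1)}$. Up to powers of $\log N$,
$$
\mathcal R^G_N\asymp N^{-\min\left\{1-p,\ \frac{\gamma'-\gamma}{1-\gamma}\right\}},\qquad
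\mathcal R^C_N\asymp N^{-\min\left\{\frac{1-p}{1+p},\ \frac{\gamma'-\gamma}{1-\gamma}\right\}} .
$$

This follows from Theorems 1–3 and Lemma 4 in Appendix C.

**Remark 2.** Suppose that G holds and $\Sigma\succeq c_0\,\mathcal C_L^{1-\gamma'}$. By the chain rule, the Kullback–Leibler divergence from the true trajectory law to the law simulated with $\hat F$ is at most $\mathcal L(\hat F)/(2c_0)$ under every controller. One learned operator then evaluates all controllers for all bounded costs.

The lower bounds use many actions, as on a fine grid of a continuous control set. Some such condition is needed, since uniformly random actions lose only a factor $A^H$. For kernel operators we also have a result that holds for any $A$, system by system.

Call a learner *honest* if it returns error bars $\hat c$ with $\mathbb P(\|\hat F(x)-F(x)\|_{\gamma'}^2\le\hat c(x))\ge0.9$ for every $x$ and every admissible $F$. Its *width* is $\mathbb E\sup_\pi\mathbb E_\pi\sum_h\hat c(x_h)$. With $u_h=k(x_h,\cdot)$, define the reachable effective dimension
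$$
d_N(F)=\sup_{\pi,h}\ \operatorname{tr}\mathcal C_{\pi,h}(\mathcal C_{\pi,h}+N^{-1}I)^{-1},\qquad \mathcal C_{\pi,h}=\mathbb E_\pi[u_h\otimes u_h].
$$

**Theorem 5.** Consider Example 1 under Assumption G, with $\gamma'=1$. Fix the known objects and the initial law.

1. The algorithm is honest. At every admissible $F$, its risk and its width are at most $CB^2H^7\log^4(AHN)\,(d_N(F)+1)/N$.
2. Suppose that $2F$ is admissible, and let $g=\Sigma^{1/2}g'$ with $\|g'\|\le1$ and $\|g\|_\gamma\le1$. Every honest learner has width at least $\|g\|^2d_N(F)/(64N)$ at $F$.

The second part applies even to a learner whose controllers were designed for this particular $F$.

## 6 Conclusion and Discussion

We determined the cost of learning an operator uniformly over controllers from its own trajectories. Under Gaussian dynamics, having to reach the inputs costs only logarithms and a polynomial in the horizon. Under a smoothly embedded transition law it changes the input exponent. The output exponent of [1] is the same in both cases.

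Three questions remain. We do not claim that $H^7$ is sharp. We proved the search rate necessary only for smooth classes. Finally, the Gaussian algorithm evaluates nested expectations, and we make no claim about its running time.

## Appendix A Proof of the Lower Bounds

We use Pinsker's inequality, the chain rule for KL divergence, and the Cameron–Martin bound
$$
\mathrm{KL}\big(N(y,\Sigma)\,\|\,N(y+\Sigma^{1/2}g,\Sigma)\big)\le\|g\|^2/2. \tag{6}
$$

### A.1 Proof of Theorem 1

Fix $\lambda\ge1$. Choose $n\le N$ points whose leverages $a_i=\ell_\lambda(x_i;X_{-i})\le1$ sum to at least $D_N(\lambda)/2$, and order them so that $a_1\ge\dots\ge a_n$. Let $M$ maximize $Ma_M$, and put $\epsilon^2=a_M/2$. Since $a_i\le Ma_M/i$,
$$
M\epsilon^2\ge\frac{D_N(\lambda)}{4(1+\log N)}. \tag{7}
$$
For each $i\le M$, choose $f\in\mathcal F$ whose ratio in the definition of $a_i$ is at least $\epsilon^2$, and put $f_i=\epsilon f/f(x_i)$. Then
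$$
f_i\in\lambda^{-1/2}\mathcal F,\qquad f_i(x_i)=\epsilon,\qquad \sum_{k\le M}f_i(x_k)^2\le2 .
$$
By Markov's inequality, the set $I=\{k\le M:\sum_{i\le M}f_i(x_k)^2\le4\}$ has at least $M/2$ elements.

Take a system with one state whose actions select the inputs $x_k$, $k\in I$, with repetitions if necessary. Let $j$ be the largest index with $\sigma_j\le\lambda$, so that $\sigma_j\ge2^{-(1-\gamma)/q}\lambda$. Let the noise be Gaussian with $\Sigma=g_j\otimes g_j$.

Fix a learner, and let $n_k$ be its expected number of visits to index $k$ when $F=0$. Since $\sum_kn_k\le NH$, averaging over $I$ gives an $i\in I$ with
$$
\sum_{k\in I}n_kf_i(x_k)^2\le 4NH/|I|\le8NH/M .
$$
Put $F_1=(M/(16NH))^{1/2}f_i\,g_j$. This map satisfies Assumption 2 because $\|g_j\|_\gamma^2\le\lambda$. Both $0$ and $F_1$ satisfy G. They satisfy C if $1\in B\mathcal F$, since $PV$ is constant.

By (6), the KL divergence between the laws of the data under $0$ and $F_1$ is at most $1/4$. Their total variation distance is therefore below $1/2$. Le Cam's two-point bound shows that, under one of them, the mean squared error at $x_i$ is at least $\|F_1(x_i)\|_{\gamma'}^2/16$. The controller that always selects $x_i$ gives
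$$
\mathbb E\mathcal L\ge\frac H{16}\cdot\frac{M\epsilon^2\sigma_j^\theta}{16NH}.
$$
Insert (7) and take the supremum over $\lambda$. ∎

### A.2 Proof of Theorem 2

Rescaling a smooth bump shows that every subcube of side $y$ contains the support of a nonnegative $f\in\mathcal F$ of height $c'y^\nu$, attained at its center. Here $c'$ depends only on $\mathcal F$.

Fix such a bump $\psi_*$ in one half of the cube, with center $x_*$ and height $c_*$. Let $M=\lceil N^{d/(\nu+d)}\rceil\le A$. In the other half, place disjoint bumps $\psi_1,\dots,\psi_M$ with centers $x_1,\dots,x_M$ and height $\eta=c_1M^{-\nu/d}$, where $c_1\le1/2$ is a small constant. Then $\eta N/M\le1/2$. Let $x_0$ be a point where all the bumps vanish.

There are four states, $o,\star,0,1$, and trajectories start at $o$. At $o$, action $a\le M$ has input $x_a$. At $\star$, every action has input $x_*$. All other pairs have input $x_0$.

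In system $(i,\omega)$, with $i\le M$ and $\omega\in\{0,1\}$, input $x$ leads to $\star$ with probability $\psi_i(x)$, to $1$ with probability $\omega\psi_*(x)$, and otherwise to $0$. The output is $v_h=\mathbf 1\{s_{h+1}=1\}g_1$, so $F=\omega\psi_*g_1$. Assumptions 2 and 3 hold. So does C, for $B\ge B_0:=B_1+2$ where $1\in B_1\mathcal F$, because
$$
PV=V(0)+(V(\star)-V(0))\psi_i+(V(1)-V(0))\,\omega\psi_* .
$$

Draw $(i,\omega)$ uniformly. Until $\star$ is first reached, the data can be coupled with data from the system that always moves to $0$, and those data are independent of $(i,\omega)$. Hence $\star$ is reached during training with probability at most $N\eta/M\le1/2$. If it is not reached, $\omega$ is still uniform given the data. Therefore $\mathbb E\|\hat F(x_*)-F(x_*)\|_{\gamma'}^2\ge c_*^2/8$.

The controller that starts with action $i$ reaches $x_*$ with probability $\eta$, so $\mathbb E\mathcal L\ge\eta c_*^2/8$. Finally, $\eta\asymp N^{-\nu/(\nu+d)}$ and $\nu/(\nu+d)=(1-p)/(1+p)$. ∎

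For the last claim of Remark 1, take $A=M=2N$ and the noiseless output $F=(\psi_i+\omega\psi_*)g_1/2$. Let the system move from $o$ to $\star$ exactly when the output is nonzero. The same argument gives risk at least $c_*^2/32$.

### A.3 Proof of Theorem 5, Part 2

Fix an honest learner. Let $\Gamma$ be the expectation under $F$ of the sum of $u\otimes u$ over all its training inputs. Fix $x$ and $f\in\mathcal F$, and put
$$
F_1=F+\tfrac12(1+\langle f,\Gamma f\rangle)^{-1/2}f\,g .
$$
This map is admissible by convexity. By (6), the KL divergence between the two laws of the data is at most $1/8$, so their total variation distance is at most $1/4$.

Under $F$, the reported ball at $x$ therefore contains both $F(x)$ and $F_1(x)$ with probability at least $0.55$. On that event $\hat c(x)\ge\|F_1(x)-F(x)\|^2/4$. Optimizing over $f$ gives
$$
\mathbb E\hat c(x)\ge\frac{\|g\|^2}{32}\langle u,(\Gamma+I)^{-1}u\rangle .
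$$
The width is thus at least $\|g\|^2S/32$, where $S=\sup_\pi\sum_h\operatorname{tr}\mathcal C_{\pi,h}(\Gamma+I)^{-1}$.

Given the earlier trajectories, each training trajectory follows a controller. Hence $\operatorname{tr}\Gamma(\Gamma+I)^{-1}\le NS$. The map $\mathcal N(Y)=\operatorname{tr}Y(Y+I)^{-1}$ is increasing on positive operators, so
$$
\mathcal N(N\mathcal C_{\pi,h})\le\mathcal N(N\mathcal C_{\pi,h}+\Gamma)\le\operatorname{tr}(N\mathcal C_{\pi,h}+\Gamma)(\Gamma+I)^{-1}\le2NS .
$$
This gives $S\ge d_N(F)/(2N)$, as required. ∎

## Appendix B Proof of the Upper Bounds

Lemmas 1–3 are stated and proved in Appendix C.

### B.1 Proof of Proposition 1

Condition on the pairs $z_i$ of one batch. By Assumption 2,
$$
\Big\|F(x)-\sum_iw_iF(x_i)\Big\|_\gamma\le\zeta(w),\qquad \|F(x)\|_\gamma\le\sup_ff(x)\le1 .
$$
In the norm of $\mathcal H_L$, level $\lambda$ of (3) therefore has squared bias at most $\zeta(w^\lambda)^2/\lambda$. Its variance is at most $\|w^\lambda\|^2$ by Assumption 3. By Lemma 1, its mean squared error in the $\gamma'$-norm is at most $2\lambda^\theta\ell_\lambda(x;X)$.

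The omitted frequencies contribute at most
$$
\lambda_*^{\theta-1}\sup_ff(x)^2\le2\lambda_*^\theta\,\ell_{\lambda_*}(x;X),
$$
since $m\le\lambda_*$. The mean squared error of (3) is thus at most $4E(x)$, where $E(x)=\sum_{\lambda\in\Lambda}\lambda^\theta\ell_\lambda(x;X)$. With probability at least $15/16$, the squared error is at most $64E(x)$.

Apply Lemma 3 to the $J$ batches. With probability at least $1-e^{-J/16}$, the selected estimate has squared error at most $9\cdot4\cdot64\,\bar E(x)=2304\,\bar E(x)$, where the bar denotes the average over batches. Let $\tilde F(x)$ be its projection onto the unit ball of the $\gamma'$-norm. This does not increase the error and makes its square at most $4$. Hence (4) holds with $c=\min\{1,\bar E\}$.

The second claim follows from Lemma 2, because $\ell_\lambda\le1$ for $\lambda\in\Lambda$ and $|\Lambda|\le2+\log_2N$. ∎

### B.2 Proof of Proposition 2

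Put $R=2H$ and $\tau=1/(36H)$. Fix $z$, and write $x=x(z)$ and $y=PV(z)$. Condition on the pairs $z_i$, and suppose that $PV\le U$ at these pairs and at $z$. From one batch we construct $\hat y\ge0$ and a number $\delta_0(z)\ge0$, the latter not depending on the outcomes, such that
$$
\mathbb P\big(|\hat y-y|\le\tau U(z)+\delta_0(z)\big)\ge15/16. \tag{8}
$$

**Gaussian dynamics.** Let $w=w^1(x)$, $\ell=\ell_1(x;X)$ and $b=\|w\|^2\le\ell\le1$. Put $\varphi(v)=V(\Psi(z,v))$ and
$$
\hat y=\mathbb E_{\xi\sim N(0,\Sigma)}\ \varphi\Big(\sum_iw_iv_i+\sqrt{1-b}\,\xi\Big).
$$
The argument of $\varphi$ has law $N(\bar F,\Sigma)$, where $\bar F=\sum_iw_iF(x_i)$. Thus $y':=\mathbb E\hat y$ is the mean of $\varphi$ under that law, while $y$ is its mean under $N(F(x),\Sigma)$.

By Assumption G and (6), the KL divergence between these two laws is at most $B^2\zeta(w)^2/2\le B^2\ell/2$. Write $\rho,\rho'$ for their densities with respect to a common measure. The triangle inequality in $L^2$, and the bound of squared Hellinger distance by KL divergence, give
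$$
(\sqrt y-\sqrt{y'})^2\le\int\varphi\,(\sqrt\rho-\sqrt{\rho'})^2\le RB^2\ell/2 .
$$

Next, $\operatorname{Var}\hat y\le2bRy'$. This is trivial if $b=0$. Otherwise let $n=\lfloor1/b\rfloor\ge1/(2b)$, take independent $\xi_0,\dots,\xi_n\sim N(0,\Sigma)$, and set
$$
Y=\varphi\Big(\bar F+\sqrt b\sum_{i=1}^n\xi_i+\sqrt{1-nb}\,\xi_0\Big).
$$
The variables $\mathbb E[Y\mid\xi_i]$, $1\le i\le n$, are independent and distributed as $\hat y$. Bessel's inequality gives $n\operatorname{Var}\hat y\le\operatorname{Var}Y\le Ry'$, which proves the claim.

Since $(\sqrt{\hat y}-\sqrt{y'})^2\le(\hat y-y')^2/y'$, we obtain $\mathbb E(\sqrt{\hat y}-\sqrt{y'})^2\le2R\ell$. This also holds when $y'=0$, as then $\hat y=0$ almost surely. Hence $Z=|\sqrt{\hat y}-\sqrt y|$ satisfies $\mathbb EZ^2\le5B^2R\ell$. Moreover,
$$
|\hat y-y|\le2Z\sqrt y+Z^2\le\tau y+2Z^2/\tau .
$$
Markov's inequality gives (8) with $\delta_0=160B^2R\ell/\tau$. By Lemma 2,
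$$
\mathbb E\int\delta_0\,d\mu\le CB^2H^2D_N(1)/(m+1).
$$

**Embedded transition law.** Choose $\eta\in[1/N,1]$ attaining $\mathsf{search}_N$ within a factor two. Define the level $\lambda(z)$ as the smallest number $2^i\eta$, $i\ge0$, that is at least $U(z)/R$. There are at most $2+\log_2N$ levels, and $\lambda(z)\le\eta+2U(z)/R$.

Keep only the batch points with the same level $\lambda$ as $z$. Let $w=w^\lambda(x)$ and $\ell$ be the weights and the leverage for this sub-batch. Let $\hat y$ be $\sum_iw_iV(s_i')$ clipped to $[0,R]$.

Each retained $V(s_i')$ has variance at most $R\,PV(z_i)\le R^2\lambda$. By Assumption C, the bias before clipping is at most $BR\,\zeta(w)$. Lemma 1 gives $\mathbb E(\hat y-y)^2\le B^2R^2\lambda\ell$. So, with probability at least $15/16$,
$$
|\hat y-y|\le4BR\sqrt{\lambda\ell}\le\tfrac12\tau R\lambda+8B^2R\ell/\tau .
$$
The error is also at most $R$. Thus (8) holds with $\delta_0=\tau R\eta+8B^2(R/\tau)\min\{1,\ell\}$. Applying Lemma 2 to the levels gives
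$$
\mathbb E\int\delta_0\,d\mu\le\eta+CB^2H^2\log N\cdot D_N(\eta)/(m+1).
$$

**Combining the batches.** Apply Lemma 3 to (8). It returns an estimate $\hat y\ge0$ and a radius $\varrho\le\tau U(z)+4\bar\delta_0(z)$. Put $P^+V(z)=\hat y+3\varrho$ and $\delta=24\bar\delta_0$. Since $6\tau=1/(6H)$, both claims follow. ∎

### B.3 Proof of Theorem 3

The algorithm uses $THJm\le N$ trajectories, and $m<N$. Since $0\le Q_{t,h}\le U_{t,h}$, the functions $U_{t,h}$ are positive and decrease in $t$. Because $A^{1/r}=e^{1/(2H)}$, we have $U_{t,h}\le W_{t,h}\le W_{1,h}\le2H$.

**Step 1: the soft maximum.** For every state $s$,
$$
0\le V_{t,h}(s)\le W_{t,h}(s),\qquad V_{t,h}(s)\le e^{1/H}\sum_a\pi_{t,h}(a\mid s)Q_{t,h}(s,a). \tag{9}
$$
To prove this, drop the indices and mark updated quantities by a prime. From $(1-\kappa)U\le U'\le U$ we get $(1-\kappa)W\le W'\le W$, which is the first claim. Convexity of the $\ell_r$ norm gives
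$$
W'-(1-\kappa)W\le\kappa\sum_a(U_a'/W')^{r-1}Q_a\le\kappa(1-\kappa)^{-r}\sum_a(U_a/W)^{r-1}Q_a .
$$
Here $(1-\kappa)^{-r}\le e^{2\kappa r}=e^{1/(2H)}$. By Hölder's inequality, $\sum_a(U_a/W)^{r-1}\le A^{1/r}=e^{1/(2H)}$. This proves the second claim.

**Step 2: exceptional pairs.** Condition on everything that precedes sample $(t,h)$. Then $\pi_t$, $U_{t,h}$ and $V_{t,h+1}$ are fixed, so Propositions 1 and 2 apply with $\mu$ the law of $z_h$ under $\pi_t$.

Call $z$ *exceptional for round $t$* if, for some $h$, either (4) fails at $x(z)$ or the implication in Proposition 2 fails at $z$. Let $\mathcal B_t$ be the set of pairs that are exceptional for some round before $t$, and let $\mathcal B=\mathcal B_{T+1}$. Each fixed $z$ lies in $\mathcal B$ with probability at most $2THe^{-J/16}$.

The trajectory law of any controller has density at most $A^H$ with respect to that of the uniformly random controller. Every controller therefore meets $\mathcal B$ with probability at most
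$$
\chi:=A^H\,\mathbb P_{\rm unif}(z_h\in\mathcal B\text{ for some }h).
$$
By Fubini's theorem and the choice of $J$,
$$
\mathbb E\chi\le2A^HTH^2e^{-J/16}\le(HN)^{-2}.
$$
Let $\Omega$ be the event that, for every $t$, no pair in a sample of round $t$ lies in $\mathcal B_t$. Both $\mathcal B_t\subseteq\mathcal B$ and $\pi_t$ are fixed before round $t$, so $\mathbb P(\Omega^c)\le N\,\mathbb E\chi$. Steps 3 and 4 take place on $\Omega$.

**Step 3: the upper bound stays valid.** We claim that, for $1\le t\le T+1$ and every $h$,
$$
U_{t,h}(z)\ge b_{t-1,h}(z)+PW_{t,h+1}(z)\qquad\text{for all }z\notin\mathcal B_t. \tag{10}
$$
The initialization gives this for $t=1$. Assume it for $t$, and let $z\notin\mathcal B_{t+1}$. By (9) and (10),
$$
b_{t,h}+PV_{t,h+1}\le U_{t,h}
$$
at $z$ and at all pairs in sample $(t,h)$. Hence (5) holds at $z$. Both terms in the minimum defining $Q_{t,h}(z)$ are then at least $b_{t,h}(z)+PV_{t,h+1}(z)$. Consequently, at $z$,
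$$
U_{t+1,h}\ge b_{t,h}+P\big((1-\kappa)W_{t,h+1}+\kappa V_{t,h+1}\big)=b_{t,h}+PW_{t+1,h+1}.
$$
This proves (10).

Let $\bar W_t$ be the mean of $W_{t,1}(s_1)$ under the initial law. Along a new trajectory, let $I_h$ indicate that $z_1,\dots,z_h\notin\mathcal B$, with $I_0=1$. By (10) and $W_{t,h}\ge U_{t,h}$, every controller satisfies
$$
\mathbb E_\pi[I_{h-1}W_{t,h}(s_h)]\ge\mathbb E_\pi[I_h\,b_{t-1,h}(z_h)]+\mathbb E_\pi[I_hW_{t,h+1}(s_{h+1})].
$$
Summing these inequalities gives
$$
\mathbb E_\pi\sum_hI_h\,b_{t-1,h}(z_h)\le\bar W_t,\qquad \mathbb E_\pi U_{t,h}(z_h)\le\bar W_t+2H\chi. \tag{11}
$$

**Step 4: the upper bound contracts.** Put
$$
\Delta_t=\sum_h\mathbb E_{\pi_t}[c_{t,h}(x_h)+\delta_{t,h}(z_h)].
$$
Use (9), then (5) outside $\mathcal B$ and the bound $Q_{t,h}\le2H$ on $\mathcal B$. This gives
$$
\mathbb E_{\pi_t}V_{t,h}(s_h)\le e^{1/H}\Big(\mathbb E_{\pi_t}\Big[V_{t,h+1}(s_{h+1})+c_{t,h}(x_h)+\delta_{t,h}(z_h)+\frac{U_{t,h}(z_h)}{6H}\Big]+2H\chi\Big).
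$$
Iterating over $h$ and applying (11),
$$
\mathbb E_{\pi_t}V_{t,1}(s_1)\le e\Big(\Delta_t+\frac{\bar W_t+2H\chi}6+2H^2\chi\Big)\le\frac{\bar W_t}2+3\Delta_t+7H^2\chi .
$$
By the definition of $V_{t,1}$, it follows that
$$
\bar W_{t+1}\le(1-\kappa/2)\bar W_t+\kappa(3\Delta_t+7H^2\chi).
$$
We have $\bar W_1\le2H$ and $2He^{-\kappa T/2}\le1/N$. Unrolling the recursion and taking expectations yields
$$
\mathbb E[\mathbf 1_\Omega\bar W_{T+1}]\le\frac1N+6\max_t\mathbb E\Delta_t+\frac{14}{N^2}.
$$

**Step 5: conclusion.** For $z\notin\mathcal B$, $x=x(z)$ and every $h$,
$$
\|\hat F(x)-F(x)\|_{\gamma'}^2\le\hat c(x)\le2304\,b_{T,h}(z).
$$
The squared error and $\hat c$ never exceed $4$. On $\Omega$, (11) therefore bounds both $\mathcal L(\hat F)$ and $\sup_\pi\mathbb E_\pi\sum_h\hat c(x_h)$ by $2304\,\bar W_{T+1}+4H\chi$. Off $\Omega$ both are at most $4H$. The risk and the width are thus at most
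$$
C\big(1/N+\max_t\mathbb E\Delta_t\big). \tag{12}
$$
Finally, $N/(m+1)\le THJ\le CH^4\log^3(AHN)$. Propositions 1 and 2 give
$$
\mathbb E\Delta_t\le CH^5\log^3(AHN)\big(\mathsf{est}_N\log N+B^2H^2\varrho_N\big).
$$
Since $1/N\le D_N(1)/N\le\mathsf{est}_N$, the theorem follows. When $H=1$, the only function passed to Proposition 2 is $V=0$, and (5) holds with $P^+V=\delta=0$. ∎

### B.4 Proof of Theorem 5, Part 1

At a fixed $x$, some instance of (4) fails with probability at most $THe^{-J/16}\le0.1$, so the algorithm is honest.

When $\theta=0$, we have $E\le|\Lambda|\,\ell_1$ in Section B.1, and $\delta_0$ in the Gaussian part of Section B.2 is a multiple of $\ell_1$. It therefore suffices to bound the mean of $\ell_1$. By exchangeability, Example 1, and the concavity and monotonicity of $\mathcal N(Y)=\operatorname{tr}Y(Y+I)^{-1}$, a batch drawn under $\pi$ at step $h$ satisfies
$$
\mathbb E\,\ell_1(x;X)\le\frac2{m+1}\,\mathbb E\,\mathcal N\Big(\sum_{i=0}^mu_i\otimes u_i\Big)\le\frac{2\,\mathcal N(N\mathcal C_{\pi,h})}{m+1}\le\frac{2d_N(F)}{m+1}.
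$$
Here $x$ is an independent input from the same law and $u_0=k(x,\cdot)$. Use this in place of Lemma 2 to bound $\mathbb E\Delta_t$ in (12). ∎

## Appendix C Auxiliary Results

**Lemma 1 (Optimal weights, after [15]).** The minimum in (2) is at most $\ell_\lambda(x;X)$.

*Proof.* Let $\mathcal K\subset\mathbb R^{1+m}$ be the closure of $\{(f(x),f(x_1),\dots,f(x_m)):f\in\mathcal F\}$. This set is compact, convex and symmetric, and $\zeta(w)$ is its support function at $(1,-w)$. At the unique minimizer, the subgradient condition provides $(y_0,y)\in\mathcal K$ with $y_0-\langle w,y\rangle=\zeta(w)$ and $w=\zeta(w)y/\lambda$. Hence $y_0=\zeta(w)(\lambda+\|y\|^2)/\lambda$, and the minimum equals
$$
\frac{\zeta(w)^2(\lambda+\|y\|^2)}{\lambda^2}=\frac{y_0^2}{\lambda+\|y\|^2}\le\ell_\lambda(x;X).\qquad\blacksquare
$$

**Lemma 2 (Exchangeability).** Let $z_0,\dots,z_m$ be independent and identically distributed, with $m<N$. Fix a partition of the state-action pairs into $k$ classes, each with a parameter $\lambda\ge\eta$. Let $\ell^{(i)}$ be the leverage of $x(z_i)$ with respect to the other points of its class, at the parameter of that class. Then $\mathbb E\min\{1,\ell^{(0)}\}\le kD_N(\eta)/(m+1)$.

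*Proof.* The variables $\min\{1,\ell^{(i)}\}$ have the same mean. Their sum over each class is at most $D_N(\eta)$. ∎

**Lemma 3 (Median selection, after [19]).** Let $\hat y_1,\dots,\hat y_J$ be independent estimates of a point $y$ in a normed space, where $4$ divides $J$. Suppose that $\mathbb P(\|\hat y_j-y\|>\varrho_j)\le1/16$ for known radii $\varrho_j$. Let $\varrho$ be the $(3J/4)$th smallest radius. One can select an estimate that lies within $3\varrho$ of $y$ with probability at least $1-e^{-J/16}$. Moreover, $\phi(\varrho)\le\frac4J\sum_j\phi(\varrho_j)$ for every nondecreasing $\phi\ge0$.

*Proof.* By Hoeffding's inequality, fewer than $J/4$ estimates fail, except with probability $e^{-2J(3/16)^2}\le e^{-J/16}$. In that case more than half of the estimates lie within $\varrho$ of $y$. Select the first estimate that has more than half of the estimates within distance $2\varrho$, or $\hat y_1$ if there is none. On the event above such an estimate exists, and the two majorities intersect, which gives the bound $3\varrho$. The last claim holds because more than $J/4$ radii are at least $\varrho$. ∎

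**Lemma 4 (Smooth classes).** For a smooth class,
$$
\mathsf{est}_N\asymp N^{p-1}+N^{\theta-1},\qquad \mathsf{search}_N\lesssim N^{-(1-p)/(1+p)},
$$
with constants depending only on the class.

*Proof.* We first show that $D_N(\lambda)\lesssim1+(N/\lambda)^p$. Divide the cube into $M$ equal subcubes. By Taylor's theorem in the Hölder case, and the Bramble–Hilbert lemma in the Sobolev case, each $f\in\mathcal F$ is uniformly within $\epsilon\lesssim M^{-\nu/d}$ of a polynomial on each subcube. These polynomials lie in a space of fixed dimension $k_0$.

Suppose that $M\le N$, and put $n_0=\lceil N/M\rceil$. Any tuple of at most $N$ points splits into at most $2M$ groups, each lying in one subcube and having at most $n_0$ points.

Within a group, let $\alpha_i$ be the diagonal entries of the orthogonal projection onto vectors of polynomial values. Then $\sum_i\alpha_i\le k_0$, and $\mathsf p(x_i)^2\le\alpha_i\sum_j\mathsf p(x_j)^2$ for every polynomial $\mathsf p$ in our space. If $\alpha_i\le1/2$, this gives $\mathsf p(x_i)^2\le2\alpha_i\sum_{j\ne i}\mathsf p(x_j)^2$, and hence
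$$
f(x_i)^2\le8\alpha_i\sum_{j\ne i}f(x_j)^2+(8\alpha_in_0+2)\epsilon^2 .
$$
Therefore
$$
\min\{1,\ell_\lambda(x_i;X_{-i})\}\le8\alpha_i+(8\alpha_in_0+2)\epsilon^2/\lambda,
$$
and this inequality is trivial when $\alpha_i>1/2$. Summing gives $D_N(\lambda)\lesssim M+NM^{-2\nu/d}/\lambda$. The same bound holds for $M>N$, since $D_N\le N$. Taking $M=\lceil(N/\lambda)^{1/(2\nu+d)}\rceil^d$ proves the claim.

Together with $D_N(\lambda)\le N/\lambda$, the claim gives the upper bound on $\mathsf{est}_N$. Taking $\lambda=N^{-(1-p)/(1+p)}$ gives the bound on $\mathsf{search}_N$.

For the lower bound, take $M=\lceil N^p\rceil$ disjoint bumps of squared height $\asymp M^{-2\nu/d}\asymp N^{p-1}$, and repeat each center $\lfloor N/M\rfloor$ times. Each point then has leverage $\gtrsim N^{p-1}$ at $\lambda=1$, so $D_N(1)\gtrsim N^p$. Repeating $N$ times a point at which some $f\in\mathcal F$ exceeds $1/2$ gives $D_N(N)\ge1/8$. These two choices of $\lambda$ show that $\mathsf{est}_N\gtrsim N^{p-1}+N^{\theta-1}$. ∎
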